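# Splitting Without Discarding: An Oracle Inequality for Resampling in Sequential Monte Carlo and Inclusive KL Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) samplers supply the posterior expectations needed to minimize the inclusive KL divergence, but their accuracy depends on when and among which particles they resample. We show that one sampler competes with all of these choices at once, for fixed temperatures and kernels. It splits heavy particles and discards none. With fixed thresholds, its variance and exponential moments are no larger than those of any unbiased particle algorithm that never splits below the thresholds. With learned thresholds, it is accurate for bounded test functions whenever *some* resampling rule with comparably many particles estimates the evidence well and does not badly underestimate the intermediate normalizing constants. No mixing condition or higher moment of the weights is needed. The overhead is an explicit factor $L$, at most the number of stages $T$, times $O(\log T)$ at fixed accuracy. For general sequential models accessed by simulation, we prove that the factor $L$ is unavoidable, and that the overhead becomes exponential if the intermediate condition is dropped.

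## 1 INTRODUCTION

An amortized encoder $q_\phi(z\mid x)$ can be fit to observations $x_1,\dots,x_n$ by minimizing the average inclusive KL divergence
$$\mathcal L(\phi)=\frac1n\sum_{j=1}^n \mathrm{KL}\big(p(z\mid x_j)\,\|\,q_\phi(z\mid x_j)\big).$$
This objective penalizes an encoder for missing posterior mass, provided that the sampler used to estimate it finds that mass. SMC-Wake (McNamara, Loper and Regier, 2024) pools $M$ tempered SMC runs of $K$ particles each, and is consistent as $M\to\infty$.

Consistency does not say how to spend a finite budget. McNamara et al. report that many small samplers, averaged equally, trained a better encoder than one large sampler. Their implementation also decides when to resample from the effective sample size (ESS). Both choices determine which particles compete with one another, and both matter: we give a tempering problem on which every choice of $K$ and $M$ has superpolynomial cost under standard resampling, although another rule succeeds with few particles (Section 3). There are exponentially many resampling schedules, so they cannot all be tried.

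We prove that a good rule need not be known. We propose Split-Wake, which replaces resampling by splitting (Section 4.1), and show that splitting dominates every rule that does not split more finely (Section 4.2). Our main result is an oracle inequality: Split-Wake matches any rule that is reliable at all stages, at a computational overhead of order $L\log T$ for fixed accuracy (Section 4.3). For general sequential models, neither the factor $L$ nor the condition on intermediate stages can be removed (Section 4.4). Section 5 places these results among earlier work.

## 2 BACKGROUND

### 2.1 Sequential models

A model with $T$ stages generates paths $\xi_t=(z_1,\dots,z_t)$ from the empty path $\xi_0$, using kernels $z_t\sim\mathsf M_t(\xi_{t-1},\cdot)$. Let $Q$ be the law of the path. Given potentials $G_t(\xi_t)\in(0,\infty)$, define
$$W_t=\prod_{s\le t}G_s,\qquad \gamma_t(f)=\mathbb E_Q[W_tf(\xi_t)],\qquad Z_t=\gamma_t(1),\qquad \pi_t=\gamma_t/Z_t,$$
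with $W_0=Z_0=1$. We assume throughout that every $Z_t$ is finite.

Likelihood tempering uses temperatures $0=\tau_0<\dots<\tau_T=1$ and potentials $G_t=p(x\mid z_t)^{\tau_t-\tau_{t-1}}$. The first kernel draws from the prior. For $t\ge2$, the kernel $\mathsf M_t$ leaves $p(z)p(x\mid z)^{\tau_{t-1}}$ invariant. Then $Z_T=p(x)$, and $z_T$ has the posterior law under $\pi_T$.

### 2.2 Particle algorithms

A *particle algorithm* starts with finitely many empty paths whose positive weights sum to one. Stage $t$ has two steps.

- **Mutation.** Each path is extended by $\mathsf M_t$, independently given everything generated so far. Its weight $w$ becomes $v=wG_t$. The estimates are $\hat\gamma_t(f)=\sum_i v^if(\xi_t^i)$ and $\hat Z_t=\hat\gamma_t(1)$.
- **Selection** (if $t<T$). Each particle is replaced by finitely many offspring, possibly none, with the same path and positive weights. Their total weight must have conditional expectation $v$.

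Selection may be randomized and may depend on the whole history and on the model. By induction, $\mathbb E\hat\gamma_t(f)=\gamma_t(f)$ for $f\ge0$. Cost is the number of kernel calls.

Standard SMC with $K$ particles either leaves the particles alone or resamples $K$ offspring of weight $\hat Z_t/K$. Annealed importance sampling (AIS; Neal, 2001) never resamples. The pooled estimator of SMC-Wake is also a particle algorithm, in which selection acts separately on $M$ groups.

## 3 MASS LOSS IN SMC-WAKE

Suppose each run of SMC-Wake resamples multinomially when $\mathrm{ESS}=(\sum_i v^i)^2/\sum_i(v^i)^2$ is at most $\rho K$. The choice $\rho=1$ resamples at every stage, and $\rho=0$ is AIS.

The mass of a mode can fall and later recover. A large run discards such a mode, because the run contains competitors from elsewhere. A small run may keep the mode, but it cannot control the noise in its weights. Both effects can occur in one problem.

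**Proposition 1.** *Fix $\rho_0\in(0,1]$ and $\delta\in(0,1/32]$. There are constants $c,C>0$ and finite-state likelihood-tempering models with arbitrarily large $T$ for which the following hold.*

*(a) For all $K$, $M$ and $\rho\in\{0\}\cup[\rho_0,1]$, the pooled evidence estimate of SMC-Wake is at least $Z_T/2$ with probability at most $CKMe^{-c\sqrt T}$.*

*(b) A rule that postpones resampling succeeds with $O(T)$ particles: it is $(CT,\delta)$-reliable in the sense of Section 4.3.*

The proof is in Appendix A. By part (b) and Theorem 2 below, Split-Wake solves these problems at polynomial cost.

## 4 SPLIT-WAKE

### 4.1 The splitting subroutine

**Algorithm 1** (one observation). *Inputs:* the model, an integer $K$, and an odd integer $M$.

1. Start $M$ runs, each with $K$ empty paths of weight $1/K$.
2. For $t=1,\dots,T$:
   - Mutate every particle. Let $\hat Z_t^{(m)}$ be the total weight of run $m$.
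   - If $t<T$, set $\hat\theta_t=\operatorname{median}_m\hat Z_t^{(m)}/K$. Replace each particle of weight $v$ by $\lceil v/\hat\theta_t\rceil$ copies that share $v$ equally.
3. Return $\bar\gamma=\frac1M\sum_m\hat\gamma_T^{(m)}$, $\bar Z=\bar\gamma(1)$ and $\hat P=\bar\gamma/\bar Z$.

Split-Wake runs Algorithm 1 independently for each $x_j$. It fits the encoder by minimizing
$$\hat{\mathcal L}(\phi)=-\frac1n\sum_j\hat P_j\big(\log q_\phi(\cdot\mid x_j)\big).$$
As in SMC-Wake, the encoder is never used as a proposal.

The population grows because nothing is discarded. Its growth is governed by
$$R_t=\max_{0\le s\le t}\frac{W_s}{Z_s},\qquad L=\mathbb E_QR_{T-1}.$$
Bounding the maximum by the sum gives $1\le L\le T$. In likelihood tempering, bounding it by the sum of positive increments gives
$$L\le1+\sum_{t=1}^{T-1}\mathrm{TV}_t,$$
where $\mathrm{TV}_t$ is the total variation distance between the tempered posteriors at $\tau_{t-1}$ and $\tau_t$. Thus $L-1$ is at most the total variation length of the tempering path, however fine the schedule.

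### 4.2 Comparison at fixed thresholds

Fix $\theta_0\in(0,\infty)$ and $\theta_1,\dots,\theta_{T-1}\in(0,\infty]$.

- An algorithm *respects the floors* $\theta$ if its initial weights are at least $\theta_0$ and, at each stage $t$, every offspring of a particle of weight $v$ has weight at least $\min(v,\theta_t)$.
- An algorithm is *split-only with ceilings* $\theta$ if its initial weights are at most $\theta_0$ and, at each stage $t$, those offspring have weights that are at most $\theta_t$ and sum exactly to $v$.

Floors only limit how finely weight is divided. They do not restrict when particles are discarded, how they interact, or what the rule knows.

**Theorem 1.** *Let $\mathcal A$ be split-only with ceilings $\theta$, and let $\mathcal B$ be any particle algorithm that respects the floors $\theta$. For every measurable real function $f$ and every $\lambda\in\mathbb R$,*
$$\mathbb E\exp\big(\lambda\hat\gamma_T^{\mathcal A}(f)\big)\le\mathbb E\exp\big(\lambda\hat\gamma_T^{\mathcal B}(f)\big).$$
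*If $\gamma_T(|f|)<\infty$, then also $\operatorname{Var}\hat\gamma_T^{\mathcal A}(f)\le\operatorname{Var}\hat\gamma_T^{\mathcal B}(f)$. Infinite values are allowed.*

The proof is in Appendix B. A single algorithm therefore inherits the variance bounds and Chernoff bounds of all these rules, for all test functions, at finite sample size.

### 4.3 An oracle inequality

Call a particle algorithm *$(K_0,\delta)$-reliable* if, with probability at least $1-\delta$, all of the following hold:

1. It respects the floors $\theta_t=Z_t/K_0$.
2. $\hat Z_t\ge Z_t/2$ for every $t$.
3. $\hat Z_T\ge(1-\delta)Z_T$.

For standard SMC with $N$ particles, condition 2 implies condition 1 with $K_0=2N$. This holds for every unbiased resampling scheme and every adaptive choice of resampling times. For pooled runs with $N$ particles in total, condition 1 holds with $K_0=bN$, $b\ge1$, if no run resamples while its own evidence estimate is below $Z_t/b$.

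**Theorem 2.** *Consider Algorithm 1.*

*(a) For every model, every $K$ and every $\gamma_T$-integrable $f$, the estimate $\bar\gamma(f)$ is unbiased for $\gamma_T(f)$ and converges to it in $L^1$ as $M\to\infty$.*

*(b) Suppose some particle algorithm is $(K_0,\delta)$-reliable, with $\delta\le1/32$, and let $K\ge8K_0$. Put*
$$\eta=2T\,2^{-M/2},\qquad \varepsilon=8\delta+\frac3{\sqrt M}+2\eta .$$
*Then, for every measurable $f$ with values in $[0,1]$,*
$$\mathbb E\big|\hat P(f)-\pi_T(f)\big|\le\varepsilon,\qquad \mathbb E\big|\bar Z/Z_T-1\big|\le\varepsilon .$$
*Moreover, there is an event $\mathcal E$ of probability at least $1-\eta$ such that*
$$\mathbb E[\mathrm{cost}\cdot\mathbf 1_{\mathcal E}]\le20\,KMTL .$$

The proof is in Appendix C. Algorithm 1 is told neither the reliable rule nor the constants $Z_t$. Taking $M=O(\delta^{-2}+\log T)$ gives error $O(\delta)$.

Part (b) applies, after rescaling, to each coordinate of a bounded score $\nabla_\phi\log q_\phi$. The exponential comparison also controls the fitted encoder.

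**Corollary 1.** *Suppose the hypothesis of Theorem 2(b) holds for the tempering model of every $x_j$. Let $\Phi$ be a finite set of encoders on which $\mathcal L$ is finite, and suppose all values of $\log q_\phi(z\mid x_j)$ lie in one interval of length $b$. If $\hat\phi$ minimizes $\hat{\mathcal L}$ over $\Phi$, then*
$$\mathbb E\mathcal L(\hat\phi)-\min_\Phi\mathcal L\le b\left(10\delta+\frac3{\sqrt M}+2\eta+\sqrt{\frac{\log|\Phi|}{2nM}}\right).$$

### 4.4 Lower bounds

A *sequential algorithm* may, at unit cost, extend any path it has already produced by one stage and observe the new state and potential. It may revisit old paths and compute without restriction. It may know a family containing the model, but it learns which member it faces only through these calls. It has *budget* $B$ if it always stops within $B$ calls.

In the families below, each model has a set $U$ of complete paths with $\pi_T(U)\ge0.99$. An algorithm *solves the family* if, on every member, it produces a path in $U$ with probability at least $1/2$. Any accurate particle approximation must do this.

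**Theorem 3.** *Fix $\delta\in(0,1/32]$. There are constants $c,C>0$, depending only on $\delta$, with the following properties.*

*(a) Take any model with $S$ stages and finitely many paths. For all sufficiently large $N$, it has a family of extensions to $T=2S+1$ stages, all with $L=\mathbb E_QR_S$, such that:*

- *on each member, an $N$-particle SMC sampler that resamples at most once is $(2N,\delta)$-reliable;*
- *every sequential algorithm that solves the family has budget at least $cNTL$.*

*(b) For every $d\ge1$ there is a family with $T=2d+1$ and $L\le2$ such that:*

- *on each member, SMC with at most $CT$ particles and some fixed resampling schedule has $\hat Z_T\ge(1-\delta)Z_T$ with probability at least $1-\delta$;*
- *every sequential algorithm that solves the family has budget at least $2^{d-1}$.*

The proof is in Appendix D. By Theorem 2 and Markov's inequality, Algorithm 1 solves the families in (a) when stopped at a budget of $O(NTL\log T)$. Its overhead is therefore optimal on them up to $O(\log T)$, whichever finite model one starts from.

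The factor $L$ can be of order $T$. For example, if $z_1$ is uniform on $\{1,\dots,S\}$ and $W_t=1+S\,\mathbf 1\{z_1=t\}$, then $\mathbb E_QR_S=(S+1)/2$.

Part (b) shows that an oracle inequality with polynomial overhead cannot rest on final accuracy alone.

## 5 RELATED WORK

Splitting goes back to Kahn and Harris (1951). Splitting by weight, paired with a step that removes light particles, appears in PERM (Grassberger, 1997), the particle cascade (Paige et al., 2014) and chopthin (Gandy and Lau, 2016). It is classical that splitting lowers variance at extra cost, and that medians amplify success probabilities (Jerrum, Valiant and Vazirani, 1986). Our contribution is the comparison with arbitrary interacting rules and the determination of its price. The proof of Theorem 1 uses the exponential-utility recursion of risk-sensitive control (Howard and Matheson, 1972). The quantity $L$ is the Shtarkov (1987) integral of the path laws $(W_t/Z_t)\,dQ$.

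Douc, Cappé and Moulines (2005) and Gerber, Chopin and Whiteley (2019) compare resampling schemes at given resampling times. Del Moral, Doucet and Jasra (2012) analyze adaptively chosen times. Whiteley, Lee and Heine (2016) prove stability under regularity conditions when the ESS is controlled. Syed et al. (2024) analyze annealed samplers under idealized mixing. We know of no earlier finite-sample guarantee relative to the best resampling rule for a given model.

Finite-sample bounds for prescribed samplers are given by Mathews and Schmidler (2022), Le Fay, Chopin and Vihola (2026), and Golowich et al. (2026). They rest on mixing, overlap or coverage conditions. Theorem 2 has a different form: any argument that establishes reliability for any rule yields a guarantee for Algorithm 1. Golowich et al. also prove a nearly logarithmic lower bound on the number of particles for myopic filters. Theorem 3 concerns the overhead relative to the best schedule, and it allows lookahead and backtracking.

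## 6 DISCUSSION

Among rules that are reliable at all stages, discarding particles saves at most a factor of order $L\log T$ at fixed accuracy. Discarding them at the wrong time can cost a superpolynomial factor. This favors splitting when covering posterior mass is the priority.

The results have limits. When the kernels mix well, standard SMC can be cheaper than Algorithm 1 in both time and memory. Temperatures and kernels are fixed in advance. Pooled runs that resample while badly underestimating $Z_t$ are covered only with a correspondingly large $K_0$. Finally, Theorem 3 uses general potentials, and we have not proved its lower bounds within likelihood tempering.

## A THE MASS LOSS EXAMPLE

This appendix proves Proposition 1. Constants depend only on $\rho_0$ and $\delta$, and $d$ is a sufficiently large integer.

**The model.** Let $\alpha=\rho_0/4$. On $\{-1,0,\dots,d+1\}$, take the prior proportional to
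$$\omega(-1)=1,\qquad\omega(0)=\alpha,\qquad\omega(1+k)=e^{-4d(1+k)-k^2/2}\quad(0\le k\le d).$$
The likelihood is $e^{5dz}$; a constant factor would not affect the argument. Set $T=4d+1$ and $\tau_t=\beta_t/(5d)$, where $\beta_0=0$ and $\beta_t=d+t-1$ for $t\ge1$.

Let $A=\{z\ne0\}$. For $t\ge2$, the kernel keeps $z=0$ fixed. From any point of $A$, it draws from the tempered posterior at $\tau_{t-1}$ conditioned on $A$. This kernel has the required invariance.

Put $a(\beta)=\sum_{z\in A}\omega(z)e^{\beta z}$. Along a path in $A$, the variables $g_t=G_t\,a(\beta_{t-1})/a(\beta_t)$ are independent with mean one. We need three facts.

First, in each of the last $d$ stages, $\beta_{t-1}=4d+r$ with $0\le r<d$. The probability of $z_t=1+k$ is proportional to $e^{-(k-r)^2/2}$, and on this scale $z_t=-1$ has weight at most $e^{-4d}$. Both $k=r$ and $k=r+1$ have probability bounded below, and the tails are Gaussian. Hence
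$$\operatorname{Var}g_t\ge c,\qquad\mathbb Eg_t^4\le C\qquad(t>3d+1).\tag{1}$$

Second, $\mathbb Eg_1^2=a(2d)a(0)/a(d)^2\le6$. The next second moments telescope:
$$\prod_{t=2}^{3d+1}\mathbb Eg_t^2=\frac{a(4d+1)}{a(4d)}\cdot\frac{a(d)}{a(d+1)}\le C.\tag{2}$$
The first ratio is bounded by the same Gaussian tails. The second is at most $e$, because $z\ge-1$.

Third, $a(\beta)\ge e^{\beta-4d}$. Thus $\pi_t(A)\ge1/2$ for $t\ge3d+1$, and $\pi_T(A^c)\le e^{-d}$.

**Proof of (a).** The case $\rho=0$ is the same as $KM$ runs of one particle, so assume $\rho\ge\rho_0$. We may also assume $K\le e^{\sqrt d}$, since otherwise the bound is trivial for small enough $c$.

By Markov's inequality, the pooled weight of $A^c$ reaches $Z_T/4$ with probability at most $4e^{-d}$. For one run, let $Y_t=\hat\gamma_t(A)/\gamma_t(A)$. By a union bound over runs, it suffices to prove
$$\mathbb P(Y_T\ge1/4)\le Ce^{-c\sqrt d}.\tag{3}$$

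*Case $K\le\sqrt d$.* By Jensen's inequality, no step increases the expected square root of the weight of $A$ divided by $\gamma_t(A)$. Each of the last $d$ mutations multiplies this ratio by $X=\sum_i\lambda_ig_t^i$. Here the $\lambda_i$ are at most $K$ nonnegative numbers that sum to one and are fixed given the past.

Write $\sigma^2=\sum_i\lambda_i^2\ge1/K$. By (1), $\mathbb E(X-1)^2\ge c\sigma^2$ and $\mathbb E(X-1)^4\le C\sigma^4$. Hölder's inequality then gives $\mathbb E|X-1|\ge c/\sqrt K$. By Cauchy–Schwarz,
$$(\mathbb E|X-1|)^2\le\mathbb E(\sqrt X-1)^2\;\mathbb E(\sqrt X+1)^2\le8\big(1-\mathbb E\sqrt X\big).$$
Therefore $\mathbb E\sqrt{Y_T}\le(1-c/K)^d\le e^{-c\sqrt d}$, which gives (3).

*Case $K>\sqrt d$.* Let $J$ count the particles at $0$ after the first mutation. The prior mass of $0$ lies in $[\alpha/3,\alpha]$. Except with probability $2e^{-\alpha K/3}+2Ke^{-4d}$, we have $1\le J\le\rho_0K/2$ and all other particles are at $-1$.

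Those other particles have relative weight $e^{-d}$, so $\mathrm{ESS}\le J(1+Ke^{-d})^2\le\rho_0K$ and the run resamples. It selects a particle of $A$ with probability at most $K^2e^{-d}$. If it selects none, then $Y_T=0$. This gives (3).

**Proof of (b).** Start with $N$ particles of equal weight, and do not resample before stage $3d+1$. From that stage on, resample $N$ offspring of weight $\hat\gamma_t(A)/N$ from the particles in $A$, if there are any. Leave the particles at $0$ alone.

Then $Y_t$ is a martingale of mean one. By (1) and (2), $\mathbb EY_T^2\le(1+C/N)^{d+1}$. The ratio $\hat\gamma_t(A^c)/\gamma_t(A^c)$ does not depend on $t$, and has mean one and variance at most $C/N$.

Take $N$ to be a sufficiently large multiple of $d$. By Kolmogorov's and Chebyshev's inequalities, with probability at least $1-\delta$ both ratios stay above $1-\delta$ at all stages. This gives conditions 2 and 3. Resampled weights are then at least $Z_t/(4N)$, which gives condition 1 with $K_0=4N$. ∎

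## B THE COMPARISON INEQUALITY

Define a reference weight along each path by
$$u_0=\theta_0,\qquad u_t=\min(u_{t-1}G_t,\theta_t).$$
By induction, a particle with path $\xi_t$ has weight at least $u_t(\xi_t)$ after selection if the algorithm respects the floors. It has weight at most $u_t(\xi_t)$ if the algorithm is split-only with these ceilings.

For a real function $f$, define functions with values in $(-\infty,\infty]$ by $\psi_T=f$ and
$$\psi_{t-1}(\xi_{t-1})=\frac1{u_{t-1}}\log\int\exp\big(u_{t-1}G_t\psi_t\big)\,\mathsf M_t(\xi_{t-1},dz_t).$$

**Lemma 1.**

*(i) A split-only algorithm with ceilings $\theta$, started from any fixed total weight $s>0$, satisfies $\mathbb Ee^{\hat\gamma_T(f)}\le e^{s\psi_0}$.*

*(ii) A particle algorithm that respects the floors $\theta$ satisfies $e^{\psi_0}\le\mathbb Ee^{\hat\gamma_T(f)}$.*

*(iii) If $f\le0$ and a particle algorithm respects the floors on an event $\mathcal G$, then $e^{\psi_0}\le\mathbb E\exp(\mathbf 1_{\mathcal G}\hat\gamma_T(f))$.*

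*Proof.* After each step of stage $t$, let
$$\Psi=\exp\Big(\sum_i(\text{current weight of particle } i)\,\psi_t(\xi_t^i)\Big).$$
Initially $\Psi=e^{s\psi_0}$, with $s=1$ in (ii) and (iii). At the end, $\Psi=e^{\hat\gamma_T(f)}$.

Across a mutation, the conditional expectation of $\Psi$ factorizes over particles. A particle of weight $w$ contributes
$$\int\exp(wG_t\psi_t)\,d\mathsf M_t=\int\big[\exp(u_{t-1}G_t\psi_t)\big]^{w/u_{t-1}}\,d\mathsf M_t .$$
By Jensen's inequality, this is at most $e^{w\psi_{t-1}}$ if $w\le u_{t-1}$, and at least $e^{w\psi_{t-1}}$ if $w\ge u_{t-1}$.

Splitting leaves $\Psi$ unchanged, which proves (i).

General selection preserves the conditional mean of the exponent, so by Jensen's inequality it cannot decrease the mean of $\Psi$. If some $\psi_t(\xi_t^i)$ is infinite, that particle has offspring with positive conditional probability, and the conditional mean remains infinite. This proves (ii).

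For (iii), delete all particles at the first violation of a floor. Since every $\psi_t\le0$, deletion raises $\Psi$ to one. The argument for (ii) therefore applies to the modified process, whose final value is at most $\exp(\mathbf 1_{\mathcal G}\hat\gamma_T(f))$. ∎

**Proof of Theorem 1.** The exponential inequality is Lemma 1(i) and (ii), applied to $\lambda f$.

For the variance, let $h_t=\mathbb E_Q[W_Tf\mid\xi_t]/W_t$. Let $\sigma_t^2(\xi_{t-1})$ be the variance of $G_th_t$ under $\mathsf M_t$. The weighted sum of $h_t$ over particles, recorded after every step, is a martingale from $\gamma_T(f)$ to $\hat\gamma_T(f)$. Its final variance is the sum of the second moments of its increments.

Mutation $t$ contributes $\mathbb E\sum_i(w^i)^2\sigma_t^2(\xi_{t-1}^i)$. Selection contributes zero for $\mathcal A$ and a nonnegative amount for $\mathcal B$. Comparing one factor $w^i$ with $u_{t-1}$ and using unbiasedness gives
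$$\operatorname{Var}\hat\gamma_T^{\mathcal A}(f)\le\sum_{t=1}^T\gamma_{t-1}(u_{t-1}\sigma_t^2)\le\operatorname{Var}\hat\gamma_T^{\mathcal B}(f).\qquad∎$$

## C FINITE-SAMPLE ANALYSIS

**Proof of Theorem 2(a).** Each run is a particle algorithm, so $\bar\gamma$ is unbiased. By linearity, assume $f\ge0$.

The union of the runs is split-only with ceilings $\theta_0=1$ and $\theta_t=\infty$ for $t\ge1$. A single particle that is never resampled respects these floors. For $\lambda>0$, Lemma 1 gives
$$\mathbb Ee^{-\lambda M\bar\gamma(f)}\le\big(\mathbb E_Qe^{-\lambda W_Tf}\big)^M.$$
As $\lambda\downarrow0$, we have $-\lambda^{-1}\log\mathbb E_Qe^{-\lambda W_Tf}\to\gamma_T(f)$. Markov's inequality therefore gives $\mathbb P(\bar\gamma(f)\le\gamma_T(f)-r)\to0$ for each $r>0$. Since $\bar\gamma(f)$ is nonnegative and unbiased,
$$\mathbb E|\bar\gamma(f)-\gamma_T(f)|=2\,\mathbb E\big(\gamma_T(f)-\bar\gamma(f)\big)_+\to0.\qquad∎$$

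**Proof of Theorem 2(b).** Let $\mathcal B$ be the reliable algorithm and $\mathcal G$ its event of reliability. Put $\theta_t=Z_t/K_0$.

We first analyze a *capped* version of Algorithm 1, which uses the thresholds $\min(\hat\theta_t,\theta_t)$. Any set $I$ of its runs is split-only with ceilings $\theta$ and initial weight $|I|$. Applying Lemma 1(i) and (iii) to the first $t$ stages gives, for $f\ge0$,
$$\mathbb E\exp\Big(-\sum_{m\in I}\hat\gamma_t^{(m)}(f)\Big)\le\Big[\mathbb E\exp\big(-\mathbf 1_{\mathcal G}\hat\gamma_t^{\mathcal B}(f)\big)\Big]^{|I|}.\tag{4}$$

*Step 1: the medians.* Fix $t$ and a set $I$ with $|I|=(M+1)/2$. Consider the martingales from Appendix B for the target $Z_t$, one for each run. Splitting leaves them unchanged, and their mutation increments are conditionally independent. Their product is therefore a martingale, so
$$\mathbb E\prod_{m\in I}\hat Z_t^{(m)}=Z_t^{|I|}.$$
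By Markov's inequality, all runs in $I$ exceed $8Z_t$ with probability at most $8^{-M/2}$.

Next take $f=8/Z_t$ in (4). The bracket is at most $\delta+e^{-4}\le1/20$. Hence all runs in $I$ are below $Z_t/10$ with probability at most
$$(e^{0.8}/20)^{|I|}\le8^{-M/2}.$$

Let $\mathcal E$ be the event that the median lies in $[Z_t/10,\,8Z_t]$ for every $1\le t<T$. There are at most $2^M$ sets $I$, so $\mathbb P(\mathcal E^c)\le2T\,2^M8^{-M/2}=\eta$.

On $\mathcal E$ we have $\hat\theta_t\le8Z_t/K\le\theta_t$, so the cap is never active. The capped and original algorithms can thus be coupled to agree on $\mathcal E$.

*Step 2: the cost.* We claim that on $\mathcal E$ every weight after selection satisfies
$$w\ge\frac{W_t}{20KR_t}.$$
This holds at $t=0$. It persists for a particle that is not split, because $R_t$ is nondecreasing. A particle that is split has offspring of weight at least $\hat\theta_t/2\ge Z_t/(20K)$, and $Z_t\ge W_t/R_t$. This proves the claim.

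On $\mathcal E$, the number of particles in a run is therefore at most $20K\sum_iw^i(R_t/W_t)(\xi_t^i)$. By unbiasedness, this nonnegative quantity has mean
$$20K\gamma_t(R_t/W_t)=20K\,\mathbb E_QR_t\le20KL.$$
Summing over the runs and over $t=0,\dots,T-1$ proves the cost bound.

*Step 3: accuracy.* Fix $f$ with values in $[0,1]$. Put $F=\hat\gamma_T^{\mathcal B}(f)/Z_T$ and $D=\hat Z_T^{\mathcal B}/Z_T$, so that $0\le F\le D$. The map $y\mapsto y-\min(\mathbf 1_{\mathcal G}y,1)$ is nondecreasing. Hence
$$\pi_T(f)-\mathbb E\min(\mathbf 1_{\mathcal G}F,1)\le1-\mathbb E\min(\mathbf 1_{\mathcal G}D,1)\le1-(1-\delta)^2\le2\delta.$$

Write $\nu=\bar\gamma/Z_T$ for the capped algorithm. Apply (4) to all runs and the function $\lambda f/Z_T$. Then apply Hoeffding's lemma to $\min(\mathbf 1_{\mathcal G}F,1)\in[0,1]$. For $\lambda>0$, this gives
$$\mathbb E\exp\big(\lambda M[\pi_T(f)-2\delta-\nu(f)]\big)\le e^{M\lambda^2/8}.\tag{5}$$
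Thus $\mathbb P(\nu(f)\le\pi_T(f)-2\delta-r)\le e^{-2Mr^2}$ for $r>0$. Integrating over $r$ and using unbiasedness,
$$\mathbb E|\nu(f)-\pi_T(f)|=2\,\mathbb E\big(\pi_T(f)-\nu(f)\big)_+\le4\delta+\frac{1.3}{\sqrt M}.\tag{6}$$

Normalizing $\nu$ changes $\nu(f)$ by at most $|\nu(1)-1|$. The output of the original algorithm therefore satisfies, simultaneously for all such $f$,
$$|\hat P(f)-\nu(f)|\le|\nu(1)-1|+\mathbf 1_{\mathcal E^c}.\tag{7}$$
Equations (6) and (7) give the bound for $\hat P$. Finally, the original $\bar Z$ is unbiased, so
$$\mathbb E|\bar Z/Z_T-1|=2\,\mathbb E(1-\bar Z/Z_T)_+\le2\,\mathbb E(1-\nu(1))_++2\eta\le\varepsilon.\qquad∎$$

**Proof of Corollary 1.** Choose $a$ so that $f_{\phi,j}=(a-\log q_\phi(\cdot\mid x_j))/b$ takes values in $[0,1]$. Let $r(\phi)$, $\tilde r(\phi)$ and $\hat r(\phi)$ be the averages over $j$ of the integrals of $f_{\phi,j}$ under the posterior, $\nu_j$ and $\hat P_j$, respectively. Then $\mathcal L-br$ does not depend on $\phi$, and $\hat\phi$ minimizes $\hat r$.

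Put $\Delta=\max_\phi[r(\phi)-2\delta-\tilde r(\phi)]$. By (5) and independence across observations, $\mathbb Ee^{\lambda nM\Delta}\le|\Phi|e^{nM\lambda^2/8}$. Jensen's inequality and optimization over $\lambda$ give
$$\mathbb E\Delta\le\sqrt{\log|\Phi|/(2nM)}.$$
By (6) and (7), $\Gamma=\max_\phi|\hat r(\phi)-\tilde r(\phi)|$ has mean at most $4\delta+1.3/\sqrt M+\eta$. For a minimizer $\phi^*$ of $r$,
$$r(\hat\phi)\le\tilde r(\hat\phi)+2\delta+\Delta\le\tilde r(\phi^*)+2\Gamma+2\delta+\Delta.$$
Take expectations and use $\mathbb E\tilde r(\phi^*)=r(\phi^*)$. ∎

## D LOWER BOUNDS

**Proof of Theorem 3(a).** Let $y$ range over the paths of the given model with $Q(y)>0$. Choose $b=b(\delta)$ so that
$$\mathbb P\big(\mathrm{Poisson}(b)\le(1-\delta/2)b\big)<\delta.$$
Put $\ell_y=b/(NQ(y)R_S(y))$. For large $N$, every $\ell_y$ is less than one.

*The family.* At stage $S+1$, draw a label uniformly from a circle of length one. Later kernels leave the state unchanged. Set $G_t=1$ for $S<t<T$.

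A member of the family is specified by a path $y$ and an arc $I$ of length $\ell_y$. Its set $U$ consists of the complete paths with prefix $y$ and label in $I$. Its last potential is $G_T=1+H\mathbf 1_U$, where $H$ is large enough that $\pi_T(U)\ge0.99$ for all members. Every member has $R_{T-1}=R_S$.

*A reliable sampler.* Let $s$ attain the maximum in $R_S(y)$. Resample multinomially at stage $s$ only, or never if $s=0$. As $N\to\infty$, the law of large numbers gives the following limits in probability:

- $\hat Z_t\to Z_t$ for every $t<T$;
- the fraction of particles with prefix $y$ tends to $Q(y)R_S(y)$;
- $N$ times the weight of each such particle, before the last potential, tends to $W_S(y)/R_S(y)$.

The number of particles in $U$ therefore converges in law to $\mathrm{Poisson}(b)$. Their total weight before the last potential, divided by its mean $Q(y)W_S(y)\ell_y$, converges in law to $\mathrm{Poisson}(b)/b$.

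The estimate $\hat Z_T$ equals $\hat Z_{T-1}$ plus $H$ times this total weight. Conditions 2 and 3 thus hold with probability at least $1-\delta$ for large $N$, and condition 1 follows with $K_0=2N$. One threshold on $N$ serves all members, because there are finitely many $y$ and the position of $I$ does not affect these laws.

*The budget.* Run a sequential algorithm with budget $B$ on the null model, which has $G_T\equiv1$. Let $n_y$ count the distinct labels among its complete paths with prefix $y$.

On any member, the algorithm can be coupled with this null run until it first completes a path in $U$. For a uniformly placed arc $I$, it therefore reaches $U$ with probability at most $\ell_y\,\mathbb En_y$. Solving the family requires $\mathbb En_y\ge1/(2\ell_y)$ for every $y$.

Each distinct completed pair of prefix and label uses its own $S+1$ calls, at stages $S+1,\dots,T$. Hence
$$B\ge(S+1)\sum_y\mathbb En_y\ge\frac T2\sum_y\frac{NQ(y)R_S(y)}{2b}=\frac{NTL}{4b}.\qquad∎$$

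**Proof of Theorem 3(b).** *The family.* At stage $2i-1$, for $i=1,\dots,d$, draw an independent fair bit $b_i$. The other stages draw nothing new. A member is specified by a string $s\in\{0,1\}^d$ and has cumulative weights
$$W_{2i-1}=H^{b_i},\qquad W_{2i}=H^{1-b_i},\qquad W_T=1+H\,\mathbf 1\{(b_1,\dots,b_d)=s\}.$$
These define the potentials through $G_t=W_t/W_{t-1}$.

For $1\le t<T$ we have $Z_t=(1+H)/2$, so $L\le2$. Also $Z_T=1+H2^{-d}$. Let $U$ be the set of complete paths whose bits equal $s$. For large $H$, $\pi_T(U)\ge0.99$.

*A successful schedule.* Use $N$ particles. Resample at stage $2i-1$ if $s_i=1$, and at stage $2i$ otherwise. Let $\hat p_i$ be the fraction of particles that draw $b_i=s_i$. The variables $N\hat p_i$ are independent $\mathrm{Binomial}(N,1/2)$.

Suppose all particles agree with $s$ on their first $i-1$ bits. At the $i$th resampling, those with $b_i=s_i$ are $H$ times heavier than the others. If $\hat p_i>0$, a wrong bit survives with probability at most $N^2/H$.

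Thus, except with probability $d(2^{-N}+N^2/H)$, every resampling keeps only correct bits. On that event, the evidence estimate at the $i$th resampling is at least $H\hat p_1\cdots\hat p_i$, and
$$\hat Z_T\ge(1+H)\prod_{i=1}^d\hat p_i .$$
The product $\prod_i2\hat p_i$ has mean one and variance $(1+1/N)^d-1$. Take $N$ to be a sufficiently large multiple of $d$, and then take $H$ large. Chebyshev's inequality gives $\hat Z_T\ge(1-\delta)Z_T$ with probability at least $1-\delta$.

*The budget.* Couple any sequential algorithm with its run on the null model $W_T\equiv1$, as in part (a). The null run completes at most $B$ distinct strings. For uniformly random $s$, the algorithm therefore reaches $U$ with probability at most $B2^{-d}$. Solving the family requires $B\ge2^{d-1}$. ∎
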